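\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{paralist}

\theoremstyle{definition}
\newtheorem{Defn}{Definition}[section]
\newtheorem{Lem}[Defn]{Lemma}
\newtheorem{Thm}[Defn]{Theorem}

\newcommand{\AND}{\mathord{\wedge}}
\newcommand{\OR}{\mathord{\vee}}
\newcommand{\nnot}{\mathord{\sim}}
\newcommand{\Ax}{\mathit{Ax}}
\newcommand{\Sat}{\mathit{Sat}}
\newcommand{\From}{\mathit{From}}
\newcommand{\Foe}{\mathit{Foe}}
\newcommand{\Use}{\mathit{Use}}
\newcommand{\Live}{\mathit{Live}}
\newcommand{\Team}{\mathit{Team}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\rse}{\mathbf{r}}
\newcommand{\tv}[1]{\mathsf{#1}}

\title{A Short Proof of the Principles and the Hierarchy\\ of Propositional Plausible Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
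Propositional Plausible Logic (PPL) is a non-monotonic logic that uses no numbers.
Billington showed in 2017 that it satisfies his principles of plausible reasoning, and that its proof algorithms form a hierarchy.
A short proof of both results is given under the original assumptions: the priority relation is acyclic and all evaluation trees are finite.
(Two of the principles are informal and, as in the original, hold by construction.)
One comparison lemma replaces six inductions, and strong 2-consistency follows by choosing a maximal rule.
An auxiliary consistency claim of the 2017 paper, needed for neither result, is shown to be false as stated and true for transitive priorities.
\end{abstract}

\section{Introduction}

A statement that is usually true can be used in an argument even when no probability is attached to it.
Such reasoning has unfamiliar features.
In a lottery with three tickets each ticket will probably lose, and yet one of them must win.
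\citet{B17} listed principles that a logic for this kind of reasoning ought to obey, and defined Propositional Plausible Logic (PPL).
His main result is that PPL obeys all of them.
Most of the work goes into comparing the seven proof algorithms of PPL.
The comparisons show that the algorithms form a chain, and they are needed to show that any two conclusions of a plausible algorithm are consistent with the facts.

Our first aim is to give a short proof of the main result and of the hierarchy.
An algorithm of PPL establishes the evidence for a formula itself, and leaves the evidence against the formula to its co-algorithm.
Passing to co-algorithms reverses the chain.
So if all the inclusions of the hierarchy are proved together, then the inclusion needed for the opposing evidence is just another instance of the induction hypothesis.
To make this work we give all the algorithms the same histories and the same induction measure.
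The outcome is Lemma~\ref{L:compare}, from which consistency follows in a few lines.

Our second aim is to correct one auxiliary statement.
Theorem 7.4(2) of \citet{B17} says that if the algorithm $\psi$ proves $f$ then its co-algorithm does not prove $\neg f$.
A theory with four rules refutes this.
We prove the statement for transitive priorities.
It plays no part in the principles or the hierarchy.

Apart from this correction, all the theorems in Sections 5 and 7 of \citet{B17} are proved here in their original generality.
In particular the set of rules may be infinite and the priority relation need not be transitive.
No result about PPL is assumed.

Section~\ref{S:classical} fixes the classical notation and Section~\ref{S:principles} lists the principles.
Earlier proofs are discussed in Section~\ref{S:earlier}.
Section~\ref{S:PPL} defines PPL, and Section~\ref{S:examples} works through the examples.
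Section~\ref{S:properties} states the theorems and deduces the principles from them, and Section~\ref{S:conclusion} concludes.
The remaining proofs occupy three short appendices, which do not depend on the examples.

\section{Classical Formulas and Resolution}\label{S:classical}

Formulas are built from countably many atoms by forming $\neg f$, $\AND F$ and $\OR F$, where $F$ is a finite set of formulas.
A connective $\AND$ or $\OR$ applied to a singleton may be dropped.
Classical consequence is written $\models$.
The complement of a literal $l$ is $\nnot l$, and $\nnot L=\{\nnot l:l\in L\}$.
We use the soundness and completeness of resolution: a set of clauses, finite or not, is unsatisfiable iff the empty clause is derivable from it \citep[Chapter I]{NS97}.

\begin{Defn}\label{D:Ax}
Let $F$ be a set of formulas and let $C$ be its clause form, so $C$ is equivalent to $F$.
\begin{compactenum}[1)]
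\item A literal is a \textbf{potential error} iff both it and its complement are derivable from $C$ by resolution.
\item $\Sat(C)$ is the set of non-empty clauses of $C$ that contain no potential error.
\item The set $\Ax$ of \textbf{axioms} of $F$ is obtained by closing $\Sat(C)$ under resolution, and then deleting the tautologies and the clauses that are not minimal under inclusion.
\item $\From(F)$ is the set of classical consequences of $\Sat(C)$ that are not tautologies.
\end{compactenum}
\end{Defn}

All that matters about $\From(F)$ is that each of its members is a classical consequence of $F$.

\section{The Principles}\label{S:principles}

Item $k$ below is Principle $3.k$ of \citet{B17}.
A situation is described by a set $\Ax$ of factual formulas together with some plausible information.
`Provable' refers to any one plausible proof algorithm.

\begin{compactenum}[1)]
\item \textbf{Representation} (informal). Factual and plausible statements are kept apart, and conclusions are no more precise than the information they come from.
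\item \textbf{Evidence} (informal). Provability is decided by weighing the evidence for a formula against the evidence opposing it.
\textbf{Non-Monotonicity.} Adding information can make a provable formula unprovable.
\item \textbf{Non-Conjunction.} In some situation $f$ and $g$ are provable but $\AND\{f,g\}$ is not.
\textbf{Plausible Conjunction.} If $f\in\From(\Ax)$ and $g$ is provable then so is $\AND\{f,g\}$.
\item \textbf{Non-Disjunction.} In some situation $\OR\{f,g\}$ is provable but neither $f$ nor $g$ is.
\item \textbf{Plausible Supraclassicality.} Factual and plausible algorithms prove all of $\From(\Ax)$.
\item \textbf{Plausible Right Weakening.} If $f$ is provable then so is all of $\From(\Ax\cup\{f\})$.
\item \textbf{Consistency.} Let $\Ax$ be satisfiable. If $f$ and $g$ are provable then $\Ax\cup\{f,g\}$ is satisfiable (strong 2-consistency, which implies 1-consistency). But in some such situation three provable formulas are jointly unsatisfiable.
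\item \textbf{Many Proof Algorithms.} There is a factual algorithm, a plausible algorithm that blocks ambiguity, and one that propagates it. The algorithm in use is explicit.
\item \textbf{Decisiveness.} Each factual or plausible algorithm ends with the verdict `proved' or the verdict `not provable'.
\item \textbf{Included Middle.} There are at least three truth values.
\end{compactenum}

Blocking and propagation are defined by the puzzle in Subsection~\ref{S:ambiguity}.
An algorithm blocks ambiguity if it proves $b$ but not $\neg b$ there, and propagates ambiguity if it proves neither.

\section{Some Earlier Proofs}\label{S:earlier}

The closest work is \citet{B17}, to which the definition of PPL and the statements proved here are due.
It compares the algorithms in six separate inductions over evaluation trees (Lemmas B.4, B.8, B.9, C.3, C.5 and C.7), using several translations between histories.
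One of these, Lemma C.5, treats $\psi,\beta$ and their co-algorithms simultaneously.
Our Lemma~\ref{L:compare} extends that idea to every comparable pair at once, and replaces all six.
Strong 2-consistency is proved there by a division into four cases and the construction of two infinite chains of rules.
We reduce it to a single algorithm and a single maximal rule.
Deriving consistency from acyclicity is a standard step in Defeasible Logic \citep{B93}.
Our arguments for right weakening, for the truth values and for the satisfiability of the axioms are condensed forms of those in \citet{B17}.

Hierarchies are known for related logics.
\citet{B05} gives one for an earlier Plausible Logic, and \citet{BAGM10} give an inclusion theorem for defeasible logics.
\citet{GM17} extend the latter by a simultaneous induction on the stages of a logic program.
These inclusion theorems concern literals and involve no histories, so they do not cover PPL.
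The general fact that an inclusion is reversed each time it passes through negation as failure is familiar from the alternating fixpoint of \citet{VG93}.

The principles were later revised \citep{B19,B24,B26}; we treat the list of 2017.
\citet{B26} also states a hierarchy for a first-order logic with eight algorithms, and defers all proofs to a forthcoming book.
We have seen neither that book nor \citet{B19}, so our comparison of proofs is with \citet{B17}.

\section{Propositional Plausible Logic (PPL)}\label{S:PPL}

The first three subsections recall the definition of PPL.
The fourth restates its main inference condition in the form that we use.

\subsection{Plausible Descriptions}

A \textbf{rule} $r$ consists of a finite set $A(r)$ of antecedent formulas, an arrow, and a consequent formula $c(r)$.
It is \textbf{strict} ($\to$), \textbf{defeasible} ($\Rightarrow$) or a \textbf{warning} ($\leadsto$).
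The consequent of a strict rule may also be a countable conjunction.

A set $\Ax$ of axioms generates strict rules in two steps.
First, each axiom $\OR L$ yields $\{\}\to\OR L$, and also $\{\AND\nnot(L-K)\}\to\OR K$ for each non-empty proper subset $K$ of $L$.
Second, rules with the same antecedents are merged by conjoining their consequents.
If $\Ax\neq\{\}$ then the merged rule $\{\}\to\AND\Ax$ is called $\rse$.
So each other generated rule $r$ has exactly one antecedent, and
\begin{equation}\label{E:strict}
\Ax\cup A(r)\models c(r).
\end{equation}

\begin{Defn}
A \textbf{plausible description} is a pair $\calP=(R,>)$ with the following properties.
$R$ is a set of rules whose strict members are exactly those generated by the axioms $\Ax$ of some set of formulas.
The \textbf{priority relation} $>$ is an acyclic relation on $R$, and no rule $r$ has $r>\rse$.
\end{Defn}

When $t>s$ we call $t$ superior to $s$, and $s$ inferior to $t$.
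A formula $f$ is a \textbf{fact} iff $\Ax\models f$.
Let $R^s_d$ be the set of strict or defeasible rules in $R$ other than $\rse$, and put
\[
R[f]=\{r\in R:\Ax\cup\{c(r)\}\text{ is satisfiable and }\Ax\cup\{c(r)\}\models f\},\qquad R^s_d[f]=R^s_d\cap R[f].
\]
Directly from the definition,
\begin{equation}\label{E:mono}
\text{if }\Ax\cup\{f\}\models g\text{ then }R[f]\subseteq R[g]\text{ and }R[\neg g]\subseteq R[\neg f].
\end{equation}

\subsection{The Proof Relation}

The proof algorithms are $\varphi,\pi,\psi,\beta,\beta',\psi',\pi'$.
The \textbf{factual} algorithm is $\varphi$, and the \textbf{plausible} algorithms are $\pi$, $\psi$ and $\beta$.
The \textbf{co-algorithm} of $\alpha$ is $\alpha'$, where $\varphi'=\varphi$ and $\alpha''=\alpha$.

For a formula $f$ and a rule $r\in R^s_d$ let
\[
N=N(f,r)=\{s\in R[\neg f]:s\not<r\},\qquad S=S(f,r)=\{s\in R[\neg f]:s>r\}.
\]
As $>$ is acyclic, $S\subseteq N$.
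The first row of the following table defines the \textbf{foes} for each $\alpha\neq\varphi$.
The second row is read off from the first.
\begin{equation}\label{E:foes}
\begin{array}{l|cccccc}
\alpha & \pi&\psi&\beta&\beta'&\psi'&\pi'\\ \hline
\Foe(\alpha,f,r) & N&N&N&N&S&\{\}\\
\Foe(\alpha',f,r) & \{\}&S&N&N&N&N
\end{array}
\end{equation}

An \textbf{$\alpha$-history} is a finite sequence, without repetition, of labelled rules $\alpha r$ and $\alpha'r$ with $r\in R$.
The empty sequence is $()$, and $H{+}e$ is $H$ with $e$ appended.

\begin{Defn}\label{D:proof}
Let $H$ be an $\alpha$-history, $f$ a formula and $F$ a finite set of formulas.
The \textbf{proof relation} $\vdash$ is governed by these conditions.
\begin{compactenum}[{I}1)]
\item $(\alpha,H)\vdash F$ iff $(\alpha,H)\vdash f$ for all $f\in F$.
\item If $f$ is a fact then $(\alpha,H)\vdash f$. If it is not then $(\varphi,H)\nvdash f$.
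\item If $f$ is not a fact and $\alpha\neq\varphi$, then $(\alpha,H)\vdash f$ iff there is $r\in R^s_d[f]$ such that $\alpha r\notin H$, $(\alpha,H{+}\alpha r)\vdash A(r)$, and each $s\in\Foe(\alpha,f,r)$ satisfies (a) or (b).
\begin{compactenum}[(a)]
\item Some $t\in R^s_d[f]$ has $t>s$, $\alpha t\notin H$ and $(\alpha,H{+}\alpha t)\vdash A(t)$.
\item $\alpha's\notin H$ and $(\alpha',H{+}\alpha's)\nvdash A(s)$.
\end{compactenum}
\end{compactenum}
We write $\alpha\vdash f$ for $(\alpha,())\vdash f$, and put $\calP(\alpha)=\{f:\alpha\vdash f\}$.
\end{Defn}

\subsection{Evaluation Trees and Truth Values}

An \textbf{evaluation tree} is obtained by unfolding I1--I3 from a root, as follows.
\begin{center}\small
\begin{tabular}{lcl}
Node & Operation & Children\\ \hline
$(\alpha,H,F)$ & $\min$ & $(\alpha,H,f)$ for $f\in F$\\
$(\alpha,H,f)$, $f$ a fact & $\min$ & none\\
$(\varphi,H,f)$, $f$ not a fact & $\max$ & none\\
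$(\alpha,H,f)$, otherwise & $\max$ & $(\alpha,H,f,r)$ for $r\in R^s_d[f]$ with $\alpha r\notin H$\\
$(\alpha,H,f,r)$ & $\min$ & $(\alpha,H{+}\alpha r,A(r))$, and $(\alpha,H,f,r,s)$ for $s\in\Foe(\alpha,f,r)$\\
$(\alpha,H,f,r,s)$ & $\max$ & $(\alpha,H{+}\alpha t,A(t))$ for $t\in R^s_d[f]$ with $t>s$ and $\alpha t\notin H$,\\
 & & and $-(\alpha',H{+}\alpha's,A(s))$ if $\alpha's\notin H$\\
$-(\alpha,H,F)$ & $-$ & $(\alpha,H,F)$
\end{tabular}
\end{center}
The \textbf{value} of a node is its operation applied to the values of its children, with $\min\{\}=+1$ and $\max\{\}=-1$.
The proof function of \citet{B17} is defined by these same equations.
(The third line is left implicit there; it is dictated by I2.)

\begin{Defn}
A \textbf{plausible theory} is a plausible description all of whose evaluation trees are finite.
PPL consists of the plausible theories with their proof relations.
\end{Defn}

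The \textbf{truth value} $V(\alpha,f)$ is $\tv t$ if $\alpha$ proves $f$ but not $\neg f$, and $\tv f$ if it proves $\neg f$ but not $f$.
It is $\tv a$ if $\alpha$ proves both, and $\tv u$ if it proves neither.

\subsection{Teams and Witnesses}\label{S:witness}

Let $\alpha\neq\varphi$.
In a pair $(\alpha,H)$, write each entry $\alpha r$ of $H$ as $r^+$ and each entry $\alpha'r$ as $r^-$.
This turns $H$ into a \textbf{signed history} $h$, which mentions no algorithm.
Nothing is lost, so we write $(\alpha,h)$ for $(\alpha,H)$.
Let $\bar h$ be $h$ with all its signs reversed, and let $h{+}r$ be $h$ with $r^+$ appended.
Then the pairs $(\alpha',H)$, $(\alpha,H{+}\alpha r)$ and $(\alpha',H{+}\alpha's)$ become $(\alpha',\bar h)$, $(\alpha,h{+}r)$ and $(\alpha',\bar h{+}s)$.

\begin{Defn}
The \textbf{usable} rules, the \textbf{live} rules and the \textbf{team} for $f$ are
\begin{align*}
\Use(\alpha,h)&=\{r\in R: r^+\notin h\text{ and }(\alpha,h{+}r)\vdash A(r)\},\\
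\Live(\alpha,h)&=\{s\in R:s^-\in h\}\cup\Use(\alpha',\bar h),\\
\Team(\alpha,h,f)&=\Use(\alpha,h)\cap R^s_d[f].
\end{align*}
A \textbf{witness} for $(\alpha,h,f)$ is a rule $r\in\Team(\alpha,h,f)$ such that every rule in $\Foe(\alpha,f,r)\cap\Live(\alpha,h)$ is inferior to some member of $\Team(\alpha,h,f)$.
\end{Defn}

Condition I3(a) says that $s$ is inferior to a member of the team, and I3(b) says that $s$ is not live.
So I3 says exactly the following.
\begin{center}
If $f$ is not a fact and $\alpha\neq\varphi$, then $(\alpha,h)\vdash f$ iff $(\alpha,h,f)$ has a witness.
\end{center}
Note that a witness remains a witness if the team grows and the set of live foes shrinks.

\section{Examples}\label{S:examples}

The examples below are finite, so they are plausible theories by Theorem~\ref{T:dec}.
Throughout, $\alpha\in\{\pi,\psi,\beta\}$, and $>$ is empty except in the last example.

\subsection{Non-Monotonicity}\label{S:nonmono}

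Take no axioms and the single rule $\{\}\Rightarrow a$.
This rule has no foes, so $\alpha\vdash a$.
Now add the fact $\neg a$.
Then $a$ is not a fact and $R[a]$ is empty, so $\alpha\nvdash a$.

\subsection{The Ambiguity Puzzle}\label{S:ambiguity}

Take no axioms and the four rules
\[
r_1:\{\}\Rightarrow a,\qquad r_2:\{\}\Rightarrow\neg a,\qquad r_3:\{\}\Rightarrow b,\qquad r_4:\{a\}\Rightarrow\neg b .
\]
At the empty history the team for $b$ is $\{r_3\}$ and the only foe is $r_4$.
So $\alpha\vdash b$ iff $r_4$ is not live, that is, iff $(\alpha',h)\nvdash a$ where $h=(r_4^+)$.
At $(\alpha',h)$ the team for $a$ is $\{r_1\}$, and the only rule against $a$ is $r_2$, which is live.
By \eqref{E:foes}, $r_2$ is a foe for $\beta'$ but not for $\pi'$ or $\psi'$.
Hence $\beta$ proves $b$, while $\pi$ and $\psi$ do not.
By Theorems~\ref{T:hier} and~\ref{T:cons}, none of the three proves $\neg b$.
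So $\beta$ blocks ambiguity, and $\pi$ and $\psi$ propagate it.

\subsection{The Lotteries}\label{S:lottery}

Let $n\geq3$, and let $\Ax$ be the axioms of `exactly one of $w_1,\dots,w_n$ is true'.
By Lemma~\ref{L:Ax}(1), the models of $\Ax$ give exactly $n$ \emph{outcomes} on these atoms.
To the strict rules add $\{\}\Rightarrow\neg w_i$ and $\{\}\Rightarrow\OR\{w_j:j\neq i\}$ for each $i$.
For $n=3$ this is the theory of \citet[Subsection 6.3]{B17}.
We claim that
\begin{center}
$\alpha$ proves a formula in the atoms $w_1,\dots,w_n$ iff it is false in at most one outcome.
\end{center}

Call such a formula \emph{narrow} if it is false in at least two outcomes.
If $g$ is narrow then $g$ is not a fact, and each $r\in R[g]$ has a narrow consequent.
Such an $r$ is neither defeasible nor $\rse$.
So it is a strict rule with one antecedent, and that antecedent is narrow by \eqref{E:strict}.
Thus if some algorithm proved a narrow formula at some history, its witness would give a narrow formula proved at a longer history.
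Histories have length at most $2|R|$, so no algorithm proves a narrow formula at any history.

Now $w_i$ is narrow because $n\geq3$.
So each rule in $R[\neg\neg w_i]$ has a narrow antecedent, and is not live at the empty history.
Hence $\{\}\Rightarrow\neg w_i$ is a witness, and $\alpha\vdash\neg w_i$.
A formula that is false in at most one outcome follows from $\Ax\cup\{\neg w_i\}$ for some $i$.
Theorem~\ref{T:RW}(1) completes the proof of the claim.

For $n=3$ and $n=4$ the claim says that $\alpha$ proves just what holds in most outcomes, as the two lottery examples of \citet{B17} require.

\subsection{A Non-Transitive Priority}\label{S:counter}

Take no axioms and the four rules
\[
s_1:\{\}\Rightarrow\neg a,\qquad r_2:\{\}\Rightarrow a,\qquad s_3:\{\}\Rightarrow\neg\neg\neg a,\qquad r_4:\{\}\Rightarrow\neg\neg a .
\]
Let $>$ consist of just the three pairs $r_2>s_1$, $s_3>r_2$ and $r_4>s_3$; it is acyclic.
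At the empty history every rule is usable.
The team for $a$ is $\{r_2,r_4\}$, and each of $s_1$ and $s_3$ is inferior to a member of it.
So $\psi\vdash a$.
The team for $\neg a$ is $\{s_1,s_3\}$.
We have $\Foe(\psi',\neg a,s_1)=\{r_2\}$ and $s_3>r_2$, so $s_1$ is a witness and $\psi'\vdash\neg a$.

This refutes Theorem 7.4(2) of \citet{B17}.
The proof given there goes on to treat $r_4$ as a foe for $\psi'$, which would require $r_4>s_1$.

\section{Properties of PPL}\label{S:properties}

In this section $H$ is a history for the algorithm concerned, $f$ and $g$ are formulas, and $x$ is a formula or a finite set of formulas.

\begin{Thm}[Decisiveness]\label{T:dec}
In a plausible theory exactly one relation satisfies I1--I3.
The node $(\alpha,H,x)$ has value $+1$ if $(\alpha,H)\vdash x$, and value $-1$ otherwise.
Every plausible description with finitely many rules is a plausible theory.
\end{Thm}

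As in \citet{B17}, classical questions such as whether $\Ax\models f$ count as single steps of an evaluation.
The next theorem needs no finiteness at all.

\begin{Thm}[Right Weakening]\label{T:RW}
Take any plausible description, any relation $\vdash$ satisfying I1--I3, and any algorithm $\alpha$.
\begin{compactenum}[1)]
\item If $(\alpha,H)\vdash f$ and $\Ax\cup\{f\}\models g$ (for instance, if $f\models g$) then $(\alpha,H)\vdash g$.
\item If $f$ is a fact and $(\alpha,H)\vdash g$ then $(\alpha,H)\vdash\AND\{f,g\}$.
\item If $A\to g$ is a strict rule of $R$ and $(\alpha,H)\vdash A$ then $(\alpha,H)\vdash g$.
\end{compactenum}
\end{Thm}

\begin{Thm}[Hierarchy]\label{T:hier}
For every plausible theory $\calP=(R,>)$,
\[
\calP(\varphi)\subseteq\calP(\pi)\subseteq\calP(\psi)\subseteq\calP(\beta)=\calP(\beta')\subseteq\calP(\psi')\subseteq\calP(\pi').
\]
If $>$ is empty then $\calP(\pi)=\calP(\psi)$ and $\calP(\psi')=\calP(\pi')$.
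\end{Thm}

\begin{Thm}[Consistency]\label{T:cons}
The following hold in every plausible theory.
\begin{compactenum}[1)]
\item If $\alpha\in\{\varphi,\pi,\psi,\beta,\beta'\}$, $\alpha\vdash f$ and $\alpha\vdash g$, then $\Ax\cup\{f,g\}$ is satisfiable.
\item If $>$ is transitive and $(\psi,H)\vdash f$ then $(\psi',H)\nvdash\neg f$.
\item Suppose that no rule $s\in R^s_d[\neg f]$ with $(\pi',H{+}\pi's)\vdash A(s)$ is inferior to a rule in $R^s_d[f]$.
If $(\pi,H)\vdash f$ then $(\pi',H)\nvdash\neg f$.
\end{compactenum}
\end{Thm}

Subsection~\ref{S:counter} shows that transitivity cannot be omitted from part (2).

\begin{Thm}[Truth Values]\label{T:truth}
The following hold in every plausible theory, for every algorithm $\alpha$.
\begin{compactenum}[1)]
\item Negating a formula exchanges the values $\tv t$ and $\tv f$, and preserves $\tv a$ and $\tv u$. In particular $V(\alpha,\neg\neg f)=V(\alpha,f)$.
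\item Let $F$ be finite and $f\in F$. Then $V(\alpha,\AND F)=\tv t$ implies $V(\alpha,f)=\tv t$, which implies $V(\alpha,\OR F)=\tv t$.
\item If $V(\alpha,f)=\tv t$ then $\alpha\vdash f$. For $\alpha\notin\{\psi',\pi'\}$ the converse holds, and $V(\alpha,f)\neq\tv a$.
\end{compactenum}
\end{Thm}

We can now deduce the main result.

\begin{Thm}[The Principles]\label{T:main}
PPL, with factual algorithm $\varphi$ and plausible algorithms $\pi$, $\psi$ and $\beta$, satisfies all the principles of Section~\ref{S:principles}.
\end{Thm}

\begin{proof}
The two informal principles describe the design of the logic.
Facts and plausible statements are expressed by different kinds of rule, no numbers occur, and I3 weighs a team against its foes.
The formal principles are checked as follows.

Non-Monotonicity is Subsection~\ref{S:nonmono}.
In the 3-lottery each plausible algorithm proves $\neg w_1$, $\neg w_2$ and $\OR\{w_1,w_2\}$, which are jointly unsatisfiable.
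It proves none of $\AND\{\neg w_1,\neg w_2\}$, $w_1$ and $w_2$.
This gives Non-Conjunction, Non-Disjunction and the second half of Consistency.
The first half is Theorem~\ref{T:cons}(1).

Since members of $\From(F)$ are classical consequences of $F$, Plausible Supraclassicality follows from I2.
For the same reason Plausible Conjunction and Plausible Right Weakening follow from Theorem~\ref{T:RW}.
Many Proof Algorithms follows from I2 and Subsection~\ref{S:ambiguity}, and Decisiveness from Theorem~\ref{T:dec}.
Finally, in the 4-lottery the formulas $\neg w_1$, $w_1$ and $\OR\{w_1,w_2\}$ have the truth values $\tv t$, $\tv f$ and $\tv u$, which gives Included Middle.
\end{proof}

\section{Conclusion}\label{S:conclusion}

The hierarchy of PPL comes from one feature of table \eqref{E:foes}: from left to right the first row shrinks and the second grows.
Once that is turned into an induction, consistency is a matter of choosing a maximal rule, and the other principles follow from the inference conditions and three small examples.
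One auxiliary claim about $\psi'$ had to be restricted to transitive priorities.
It would be natural to try the same induction on the first-order logic of \citet{B26}, which we have not done.

\section*{The Appendices}
\appendix

\section{Proof of Theorems \ref{T:dec} and \ref{T:RW}}

\begin{Lem}\label{L:Ax}
Take any plausible description, and let $\Ax$ be the axioms of $F$.
\begin{compactenum}[1)]
\item $\Ax$ is satisfiable. If $F$ is satisfiable then $\Ax$ is equivalent to $F$.
\item If $(\alpha,H)\vdash f$ then $\Ax\cup\{f\}$ is satisfiable.
\end{compactenum}
\end{Lem}

\begin{proof}
(1) Let $C$ be the clause form of $F$.
Adding resolvents and deleting tautologous or non-minimal clauses preserves equivalence, so $\Ax$ is equivalent to $\Sat(C)$.
If $F$ is satisfiable then $\Sat(C)=C$.
In general, a resolution refutation of $\Sat(C)$ would end by resolving two complementary literals.
These would be potential errors occurring in clauses of $\Sat(C)$, which is impossible.

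(2) If $f$ is a fact use (1).
Otherwise $R[f]$ contains some rule $r$, and a model of $\Ax\cup\{c(r)\}$ satisfies $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:dec}]
A finite tree has a unique assignment of values, computed from the leaves.
Read $+1$ as `true', and $\min$, $\max$ and $-$ as `for all', `there exists' and `not'.
The equations for the values then become I1--I3.
So the values define a relation satisfying I1--I3, and by induction on the tree any such relation agrees with them.
If $R$ is finite then each node has finitely many children.
Along a branch the history grows at least once in every five steps, and its length is at most $2|R|$.
So every tree is finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:RW}]
(1) If $g$ is a fact use I2.
Otherwise $f$ is not a fact either, so $\alpha\neq\varphi$ and $f$ has a witness $r$.
By \eqref{E:mono}, replacing $f$ by $g$ can only enlarge the team and reduce the set of foes.
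The live rules do not depend on the formula.
So $r$ is a witness for $g$.

(2) Apply (1) to $\Ax\cup\{g\}\models\AND\{f,g\}$.

(3) If the rule is $\rse$ then $g$ is a fact.
Otherwise $A$ is a singleton, and (1) applies by \eqref{E:strict}.
\end{proof}

\section{Proof of Theorem \ref{T:hier}}

Fix a plausible theory.
For algorithms $\alpha$ and $\gamma$ other than $\varphi$, write $\alpha\preceq\gamma$ iff for all $f$ and all $r\in R^s_d$,
\[
\Foe(\gamma,f,r)\subseteq\Foe(\alpha,f,r)\quad\text{and}\quad\Foe(\alpha',f,r)\subseteq\Foe(\gamma',f,r).
\]
Because priming twice changes nothing, $\alpha\preceq\gamma$ implies $\gamma'\preceq\alpha'$.

\begin{Lem}[Comparison]\label{L:compare}
If $\alpha\preceq\gamma$ and $(\alpha,h)\vdash x$ then $(\gamma,h)\vdash x$.
\end{Lem}

\begin{proof}
By I1 we may assume that $x$ is a formula $f$.
Let $\nu(h,f)$ be the total number of nodes in the two evaluation trees with roots $(\beta,h,f)$ and $(\beta',h,f)$.
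Suppose $f$ is not a fact, $r\in R^s_d[f]$ and $r^+\notin h$.
Then
\begin{align}
\nu(h{+}r,a)&<\nu(h,f)&&\text{for }a\in A(r),\label{E:own}\\
\nu(\bar h{+}s,a)&<\nu(h,f)&&\text{for }s\in N(f,r)\text{ with }s^-\notin h\text{, and }a\in A(s).\label{E:other}
\end{align}
Indeed both $\beta$ and $\beta'$ have $N(f,r)$ as their set of foes.
So the two trees counted on the left are proper subtrees of the two counted on the right, with $\beta$ and $\beta'$ exchanged in \eqref{E:other}.

We use induction on $\nu(h,f)$, for all pairs $\alpha\preceq\gamma$ at once.
If $f$ is a fact then I2 applies.
Otherwise let $r$ be a witness for $(\alpha,h,f)$.
By \eqref{E:own}, applied to each member of the team, and the induction hypothesis,
\[
\Team(\alpha,h,f)\subseteq\Team(\gamma,h,f).
\]
Let $s\in\Foe(\gamma,f,r)\cap\Live(\gamma,h)$.
Then $s\in\Foe(\alpha,f,r)\subseteq N(f,r)$.
If $s^-\in h$ then $s\in\Live(\alpha,h)$ by definition.
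If not, then $(\gamma',\bar h{+}s)\vdash A(s)$.
By \eqref{E:other} and the induction hypothesis for $\gamma'\preceq\alpha'$, we get $(\alpha',\bar h{+}s)\vdash A(s)$, and again $s\in\Live(\alpha,h)$.

So in passing from $\alpha$ to $\gamma$ the team grows and the set of live foes shrinks.
Hence $r$ is a witness for $(\gamma,h,f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:hier}]
The first inclusion is I2.
Since $\{\}\subseteq S\subseteq N$, table \eqref{E:foes} shows that $\pi\preceq\psi\preceq\beta\preceq\beta'\preceq\psi'\preceq\pi'$ and $\beta'\preceq\beta$.
If $>$ is empty then $S=\{\}$, so also $\psi\preceq\pi$ and $\pi'\preceq\psi'$.
Apply Lemma~\ref{L:compare} with $h=()$.
\end{proof}

\section{Proof of Theorems \ref{T:cons} and \ref{T:truth}}

Again fix a plausible theory.
If $f$ is not a fact then $\Team(\alpha,h,f)$ is finite, since each of its members gives a child of the node $(\alpha,h,f)$.
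As $>$ is acyclic, every finite non-empty set of rules has a \emph{maximal} member, meaning one that is inferior to no member of the set.

\begin{Lem}\label{L:beaten}
Suppose $\alpha\in\{\pi,\psi,\beta\}$, $f$ is not a fact, and $(\alpha,h)\vdash f$.
Then every $s\in\Use(\alpha',\bar h)\cap R[\neg f]$ is inferior to a member of $\Team(\alpha,h,f)$.
\end{Lem}

\begin{proof}
Let $r$ be a witness.
Either $s<r$, or $s$ is a live member of $N(f,r)=\Foe(\alpha,f,r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:cons}]
(1) By Theorem~\ref{T:hier} we may take $\alpha=\beta$.
Suppose $\Ax\cup\{f,g\}$ is unsatisfiable.
By Lemma~\ref{L:Ax}(2), neither $f$ nor $g$ is a fact.
So $\Team(\beta,(),f)\cup\Team(\beta,(),g)$ is finite and non-empty.
Let $m$ be a maximal member; by symmetry, assume $m\in\Team(\beta,(),g)$.
Since $\Ax\cup\{g\}\models\neg f$, \eqref{E:mono} gives $m\in R[\neg f]$.
Since $\beta\preceq\beta'$, Lemma~\ref{L:compare} gives $m\in\Use(\beta',())$.
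By Lemma~\ref{L:beaten}, $m$ is inferior to a member of $\Team(\beta,(),f)$, contradicting maximality.

For the other two parts let $\alpha$ be $\psi$ or $\pi$ respectively, and suppose that $(\alpha,h)\vdash f$ and $(\alpha',\bar h)\vdash\neg f$.
By Lemma~\ref{L:Ax}(2), neither $f$ nor $\neg f$ is a fact.
Let $s$ be a witness for $(\alpha',\bar h,\neg f)$.

(2) Choose $m$ maximal among the members of $\Team(\psi',\bar h,\neg f)$ that are equal or superior to $s$.
Lemma~\ref{L:beaten} gives $t\in\Team(\psi,h,f)$ with $t>m$.
By transitivity $t>s$, so $t\in\Foe(\psi',\neg f,s)$.
Also $t\in\Use(\psi,h)\subseteq\Live(\psi',\bar h)$.
As $s$ is a witness, some $u\in\Team(\psi',\bar h,\neg f)$ has $u>t$.
By transitivity $u>m$ and $u>s$, contradicting the choice of $m$.

(3) The rule $s$ lies in $R^s_d[\neg f]$ and in $\Use(\pi',\bar h)$.
By Lemma~\ref{L:beaten} it is inferior to a rule in $R^s_d[f]$, contrary to the hypothesis.
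\end{proof}

\begin{proof}[Proof of Theorem \ref{T:truth}]
(1) By Theorem~\ref{T:RW}(1), $\alpha\vdash f$ iff $\alpha\vdash\neg\neg f$.
Now use the definition of $V$.

(2) If $f\models g$ then $\neg g\models\neg f$.
So, by Theorem~\ref{T:RW}(1), $V(\alpha,f)=\tv t$ implies $V(\alpha,g)=\tv t$.
Apply this to $\AND F\models f$ and to $f\models\OR F$.

(3) The first statement is part of the definition of $V$.
The rest holds because, by Theorem~\ref{T:cons}(1), an algorithm other than $\psi'$ and $\pi'$ cannot prove both $f$ and $\neg f$.
\end{proof}

\end{document}
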